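# Topic Models Force Skip-Gram to Reflect Half of Its Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assylbekov and Takhanov proposed that the context vectors of word2vec are its word vectors with half of the coordinates negated. We prove this for the global minimizers of the population skip-gram objective, as the dimension grows, when the text comes from a topic model with a rich vocabulary, such as latent Dirichlet allocation. Nothing is assumed about the vectors. The co-occurrence matrix is positive semidefinite and contains no noise: the negative half of the spectrum is created by the logarithm in the PMI. We also find the exponent at which the optimal loss decays with the dimension. It follows that tying weights by a half reflection is asymptotically free for topic models, and that no other proportion is. For general corpora the reflection can fail, and every linear tying can require almost twice the dimension.

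## 1. Introduction and Main Result

The skip-gram model with negative sampling (SGNS) of Mikolov et al. (2013) learns two vectors for each word from statistics that are symmetric. One would like to know how the two are related, and whether one of them can be discarded. We answer both questions for topic models.

**Notation.** Bold letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $b,B$ denote positive constants that depend only on the fixed parameters and may change from line to line.

The vocabulary is $\{1,\dots,n\}$. The word $j$ occurs in the context of $i$ with joint probability $p_{ij}=p_{ji}$. We put $p_i=\sum_jp_{ij}$ and $\mathrm{PMI}_{ij}=\log\frac{p_{ij}}{p_ip_j}$. Word vectors $\mathbf w_i$ and context vectors $\mathbf c_i$ are the rows of $\mathbf W,\mathbf C\in\mathbb R^{n\times d}$. With a fixed number $k$ of negative samples from a distribution $\nu$, SGNS minimizes

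$$\mathcal L(\mathbf M)=\sum_{i,j}\Big[p_{ij}\log(1+e^{-M_{ij}})+kp_i\nu_j\log(1+e^{M_{ij}})\Big],\qquad \mathbf M=\mathbf W\mathbf C^\top .$$

Let $\mathrm{ex}(\mathbf M)=\mathcal L(\mathbf M)-\min\mathcal L$ be the excess over the unconstrained minimum, and let $\mathrm{ex}_d$ be its least value in dimension $d$. A *change of basis* $(\mathbf W,\mathbf C)\mapsto(\mathbf{WA},\mathbf{CA}^{-\top})$ does not alter the model. *Centering* subtracts the mean row from each of $\mathbf W$ and $\mathbf C$, that is, multiplies them by $\mathbf H=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$.

We let $d\to\infty$, with the vocabulary depending on $d$, under three assumptions.

**Assumption 1.** *There are $m+1\ge2$ topics, with word distributions $\beta_0,\dots,\beta_m$, and*

$$p_{ij}=\sum_{z,z'}\Theta_{zz'}\,\beta_z(i)\,\beta_{z'}(j).$$

*The matrix $\boldsymbol\Theta$ is fixed, symmetric and positive definite, and its entries are positive and sum to one.*

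This is the co-occurrence law of the topic models of Hofmann (1999) and Blei et al. (2003), for any window size. There $\boldsymbol\Theta$ is the second moment matrix of the topic proportions of a document.

Put $\boldsymbol\pi=\boldsymbol\Theta\mathbf 1$. The *profile* $\boldsymbol\theta_i$ of a word is its posterior distribution over topics, $\theta_i(z)=\pi_z\beta_z(i)/p_i$.

**Assumption 2.** *All profiles lie in a fixed $m$-dimensional compact convex subset $\Omega$ of the simplex, which has $\boldsymbol\pi$ in its relative interior. Every point of $\Omega$ is within distance $d^{-3/m}$ of a profile.*

Some richness is necessary, because the rank of the PMI matrix is at most the number of distinct profiles. A vocabulary of order $d^3$ can satisfy the assumption.

**Assumption 3.** *For some fixed $\gamma$, all $p_i$ and $\nu_i$ are at least $d^{-\gamma}$.*

In particular $n\le d^\gamma$. This allows Zipf's law and the usual choice $\nu_i\propto p_i^{3/4}$. Section 3 checks all three assumptions for latent Dirichlet allocation.

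Levy and Goldberg (2014) showed that SGNS factorizes a shifted PMI matrix when the dimension is unrestricted. In the model of Arora et al. (2016), the PMI matrix is approximately positive semidefinite. Assylbekov and Takhanov (2019) postulated Gaussian word vectors and an orthogonal map $\mathbf c_i=\mathbf Q\mathbf w_i$, and argued by analogy with random matrices that $\mathbf Q$ reflects half of the dimensions. Their assumptions also admit $\mathbf Q=\mathbf I$, so the proportion needs another source.

Karkada et al. (2025, 2026) describe embeddings spectrally through an approximation of the loss. For topic models, Freyaldenhoven (2026) describes embeddings that fit the SGNS target exactly. His Remark 3 notes that the trained, rank-constrained embeddings depend on the spectrum of this target, which he bounds only in two special cases.

Let $(\lambda_a,\boldsymbol\phi_a)$ be orthonormal eigenpairs of $\mathbf H\,\mathrm{PMI}\,\mathbf H$, ordered so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and let $q_a=\operatorname{sign}\lambda_a$.

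**Theorem 1.** *Under Assumptions 1–3 there is $\tau>0$, depending only on $\boldsymbol\Theta$ and $\Omega$, such that the following holds. Fix $\varepsilon\in(0,1)$ and put $r=\lfloor(1-\varepsilon)d\rfloor$.*

*(a) The optimal excess loss is $\mathrm{ex}_d=\exp\big(-(2\tau+o(1))\,d^{1/m}\big)$.*

*(b) Let $d$ be large, and let $(\mathbf W,\mathbf C)$ be any global minimizer, or any pair with $\mathrm{ex}(\mathbf W\mathbf C^\top)\le2\,\mathrm{ex}_d$. After centering and a change of basis, its columns satisfy*

$$\Big\|\frac{\mathbf W_{\cdot a}}{\sqrt{|\lambda_a|}}-\boldsymbol\phi_a\Big\|+\Big\|\frac{\mathbf C_{\cdot a}}{\sqrt{|\lambda_a|}}-q_a\boldsymbol\phi_a\Big\|\le e^{-b\,d^{1/m}},\qquad a=1,\dots,r.$$

*(c) Among $q_1,\dots,q_r$, each sign occurs $r/2+o(d)$ times.*

Since $\varepsilon$ is arbitrary, context vectors copy $d/2-o(d)$ coordinates of the word vectors and negate $d/2-o(d)$ others. The error in each coordinate is measured relative to the size of that coordinate. The theorem concerns the population loss with a fixed number of topics. It makes no claim about finite samples or about the convergence of a training algorithm.

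## 2. Proof of Theorem 1

We first represent the PMI matrix by an analytic kernel. We then pair the positive and negative eigenvalues of this kernel, up to polynomial factors. Next we count the eigenvalues, which shows that such factors are negligible. Finally we return to the embeddings.

The pairing uses the operator of the supersymmetric oscillator (Witten, 1982). The count adapts the Chebyshev constants of Zakharyuta (1975) and Witt Nyström (2014), with a truncation of norms in the manner of Chen and Maclean (2015). Laws of the same shape, without signs, are known for Kolmogorov widths of holomorphic functions (see Bandtlow and Nivoche, 2019). For kernels of one variable, related results on signs are due to Bhatia and Jain (2015) and Pushnitski and Yafaev (2016).

### 2.1 PMI as an analytic kernel

Let $S_{zz'}=\Theta_{zz'}/(\pi_z\pi_{z'})$. Since $\mathbf S\boldsymbol\pi=\mathbf 1$,

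$$\frac{p_{ij}}{p_ip_j}=\boldsymbol\theta_i^\top\mathbf S\boldsymbol\theta_j=1+(\boldsymbol\theta_i-\boldsymbol\pi)^\top\mathbf S(\boldsymbol\theta_j-\boldsymbol\pi).$$

The map $\boldsymbol\theta\mapsto\mathbf S^{1/2}(\boldsymbol\theta-\boldsymbol\pi)$ takes $\Omega$ onto a convex body $X$ in a copy of $\mathbb R^m$, with $\mathbf 0$ in its interior. If $\mathbf x_i$ is the image of $\boldsymbol\theta_i$, then

$$\mathrm{PMI}_{ij}=L(\mathbf x_i,\mathbf x_j),\qquad L(\mathbf x,\mathbf y)=\log(1+\mathbf x^\top\mathbf y).$$

The entries of $\mathbf S$ are positive, so $1+\mathbf x^\top\mathbf y>0$ on $X\times X$. Thus $L$ is analytic near $X\times X$, although its Taylor series at the origin may diverge there.

Let $\mathcal P_N$, for $N\ge2$, be the space of polynomials of degree at most $N$. Norms of functions are taken on $X$. For $f\in\mathcal P_N$,

$$\|\nabla f\|_\infty\le BN^2\|f\|_\infty,\qquad \|f\|_\infty\le BN^m\|f\|_2. \tag{1}$$

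The first bound is Markov's inequality for convex bodies (Wilhelmsen, 1974). It implies the second, since $|f|\ge\frac12\|f\|_\infty$ on a copy of $X$ shrunk by the factor $b/N^2$ towards a maximum point.

By the Bernstein–Walsh–Siciak theorem (Siciak, 1962), a kernel $F$ analytic near $X\times X$ has polynomial approximants $F^{(N)}$ of degree at most $N$ with uniform error at most $Be^{-bN}$. Applying Markov's inequality to $F^{(N+1)}-F^{(N)}$ and summing gives, for each fixed $s$,

$$\|F-F^{(N)}\|_{C^s(X\times X)}\le Be^{-bN}. \tag{2}$$

We allow matrix-valued kernels. Such a kernel is *symmetric* if $F(\mathbf y,\mathbf x)=F(\mathbf x,\mathbf y)^\top$, and then we take $F^{(N)}$ symmetric too.

We identify a kernel with its integral operator on $L^2(X)$. For a compact self-adjoint operator $F$, let $\#_\pm(F,R)$ be the number of eigenvalues with $\pm\lambda>e^{-R}$, and put $\#=\#_++\#_-$. We use three consequences of the min–max principle:

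- If $\|F-G\|\le\frac12e^{-R}$, then $\#_\pm(F,R)\le\#_\pm(G,R+1)$.
- A perturbation of rank $s$ changes $\#_\pm$ by at most $s$.
- For bounded $A$, we have $\#_\pm(AFA^*,R)\le\#_\pm(F,R+2\log\|A\|)$.

Write $F\preceq G$ if, for both signs and all large $R$,

$$\#_\pm(F,R)\le\#_\pm(G,R+B\log R)+B.$$

This relation is transitive.

We need a version of the third fact for some unbounded operators. Let $E=\sum_ax_a\partial_a$ be the Euler operator. For integers $\ell\ge0$ define

$$J_\ell f(\mathbf x)=\frac1{\Gamma(1/2)}\int_0^\infty e^{-\ell t}f(e^{-t}\mathbf x)\,\frac{dt}{\sqrt t},$$

with $f$ replaced by $f-f(\mathbf 0)$ when $\ell=0$.

Call an operator *admissible* if it is a finite product of operators $J_\ell$ and first-order differential operators with polynomial, possibly matrix, coefficients. Each factor maps $C^{s+1}$ boundedly to $C^s$, both on $X$ and in either variable on $X\times X$. We write $AFA^\top$ for the result of applying $A$ in both variables, so that $f(\mathbf x)g(\mathbf y)^\top$ becomes $(Af)(\mathbf x)\,(Ag)(\mathbf y)^\top$.

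**Lemma 1.** *If $F$ is symmetric and analytic near $X\times X$, and $A$ is admissible, then $AFA^\top\preceq F$.*

*Proof.* By (2), we can choose $N=O(R)$ so that $F-F^{(N)}$ and $A(F-F^{(N)})A^\top$ have operator norm at most $e^{-2R}$. Let $A_N$ be the restriction of $A$ to polynomials of degree at most $N$. By (1), its $L^2$ operator norm is at most $R^B$. Since $AF^{(N)}A^\top=A_NF^{(N)}A_N^*$, the min–max facts give the claim. ∎

### 2.2 Pairing positive and negative eigenvalues

Consider the kernels

$$F_0=-L,\qquad F_\ell=\frac{(\ell-1)!}{(1+\mathbf x^\top\mathbf y)^{\ell}}\quad(\ell\ge1).$$

As a function of $\mathbf x^\top\mathbf y$, the kernel $F_\ell$ has derivative $-F_{\ell+1}$. Direct calculation gives

$$EF_0=F_1-1,\qquad (E+\ell)F_\ell=F_{\ell+1}\quad(\ell\ge1). \tag{3}$$

**Lemma 2.** *For every $\ell\ge0$, we have $F_\ell\preceq F_{\ell+1}\preceq F_\ell$.*

*Proof.* The convolution of $t^{-1/2}$ with itself is the constant $\Gamma(1/2)^2$. Hence

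$$J_\ell^2(E+\ell)f(\mathbf x)=-\int_0^\infty\frac{d}{dt}\big[e^{-\ell t}f(e^{-t}\mathbf x)\big]\,dt=f(\mathbf x),$$

provided that $f(\mathbf 0)=0$ when $\ell=0$. The operators $E$ and $J_\ell$ commute. On functions of $\mathbf x^\top\mathbf y$, each acts in the same way in either variable, and the result is again a function of $\mathbf x^\top\mathbf y$. Also $J_0$ annihilates constants. With $A_\ell=(E+\ell)J_\ell$, equation (3) therefore gives

$$J_\ell F_{\ell+1}J_\ell^\top=F_\ell,\qquad A_\ell F_\ell A_\ell^\top=(E+\ell)F_\ell .$$

The last kernel differs from $F_{\ell+1}$ by rank at most one. Now apply Lemma 1. ∎

The next lemma is the source of the proportion one half.

**Lemma 3.** $-F_0\preceq F_0$.

*Proof.* We work in the exterior algebra of $\mathbb R^m$, which has dimension $2^m$. Let $\mathbf P_\ell$ be the projection onto degree $\ell$, and let $\mathbf e_a$ be the matrix of exterior multiplication by the $a$-th basis vector. The matrices $\mathbf e_a$ anticommute, and

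$$\mathbf e_a\mathbf e_{a'}^\top+\mathbf e_{a'}^\top\mathbf e_a=\delta_{aa'}\mathbf I,\qquad \sum_a\mathbf e_a\mathbf e_a^\top=\sum_\ell\ell\,\mathbf P_\ell .$$

The operator $D=\sum_a(\mathbf e_a\partial_a+\mathbf e_a^\top x_a)$ is admissible, and

$$D^2=\sum_{a,a'}\Big[\mathbf e_a\mathbf e_{a'}^\top(\delta_{aa'}+x_{a'}\partial_a)+\mathbf e_{a'}^\top\mathbf e_a\,x_{a'}\partial_a\Big]=E+\sum_\ell\ell\,\mathbf P_\ell .$$

Define the matrix kernels $\mathbf F=\sum_{\ell=0}^mF_\ell\mathbf P_\ell$ and $\mathbf G=\sum_{\ell=0}^mF_{\ell+1}\mathbf P_\ell$. Then

$$\partial_{x_a}\mathbf F=-y_a\mathbf G,\qquad \partial_{y_a}\mathbf F=-x_a\mathbf G,\qquad \mathbf F\mathbf e_a=\mathbf e_a\mathbf G,\qquad \mathbf G\mathbf e_a^\top=\mathbf e_a^\top\mathbf F.$$

The last two identities hold because $\mathbf e_a$ raises the degree by one. Applying $D$ in the second variable therefore gives

$$\mathbf FD^\top=\sum_a\big(\partial_{y_a}\mathbf F\,\mathbf e_a^\top+y_a\mathbf F\mathbf e_a\big)=\sum_a\big(-x_a\mathbf e_a^\top\mathbf F+y_a\mathbf e_a\mathbf G\big)=-D\mathbf F,$$

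where the last $D$ acts in the first variable. By (3),

$$D\mathbf FD^\top=-D^2\mathbf F=-\mathbf G+\mathbf P_0 .$$

The constant kernel $\mathbf P_0$ has rank one, so Lemma 1 gives $-\mathbf G\preceq\mathbf F$.

Both $\mathbf F$ and $\mathbf G$ are direct sums of $2^m$ kernels $F_\ell$. By Lemma 2, each summand can be replaced by $F_0$. We obtain

$$2^m\,\#_\mp(F_0,R)\le2^m\,\#_\pm(F_0,R+B\log R)+B. \qquad∎$$

### 2.3 Counting the eigenvalues

Lemma 3 would not determine the proportion of signs if a positive fraction of the eigenvalues could lie within a polynomial factor of one another. The following law excludes this.

**Lemma 4.** *There is $\tau\in(0,\infty)$ such that $\#(F_1,R)=(1+o(1))(R/\tau)^m$ as $R\to\infty$.*

*Proof.* For a bounded linear functional $\mu$ on $C^1(X)$, put $\hat\mu(\mathbf y)=\mu(F_1(\cdot,\mathbf y))$. The Taylor coefficient of $\mathbf y^\alpha$ in $\hat\mu$ at the origin is

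$$(-1)^{|\alpha|}\,\frac{|\alpha|!}{\alpha!}\,\mu(\mathbf x^\alpha). \tag{4}$$

We identify a polynomial $f$ with the measure $f\,d\mathbf x$. Let $f\in\mathcal P_N$ be the polynomial that agrees with $\mu$ as a functional on $\mathcal P_N$. Then $\hat f$ and $\hat\mu$ have the same Taylor coefficients up to degree $N$. Moreover,

$$\|f\|_2\le N^B\|\mu\|_{(C^1)^*},\qquad \|\hat f-\hat\mu\|_\infty\le N^Be^{-bN}\|\mu\|_{(C^1)^*}. \tag{5}$$

The first bound follows from $\|f\|_2^2=\mu(f)$ and (1). The second follows from the first and (2), since $f-\mu$ annihilates $F_1^{(N)}(\cdot,\mathbf y)$.

Order the monomials by degree and then lexicographically. A function is *$\alpha$-monic* if its Taylor series is $\mathbf y^\alpha$ plus later terms. For $R\ge0$ and signed measures $\mu$ on $X$, define

$$\|\mu\|_R=\max\big(\|\mu\|_{TV},\,e^R\|\hat\mu\|_\infty\big),\qquad h(R,\alpha)=\inf\{\log\|\mu\|_R:\ \hat\mu\text{ is $\alpha$-monic}\}.$$

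For $g=(R,\alpha)$ write $|g|=R+|\alpha|$.

*Step 1: bounds.* We claim that

$$bR-B(1+|\alpha|)\le h(R,\alpha)\le R+B(1+|\alpha|). \tag{6}$$

Fix $\delta\in(0,1)$ so small that $[-\delta,\delta]^m\subset X$, and that $|\mathbf x^\top\mathbf y|\le\frac12$ for all $\mathbf x\in X$ and all $\mathbf y$ in the complex polydisc of radius $\delta$.

For the upper bound, take in each coordinate $a$ the divided difference at $\alpha_a+1$ equally spaced points from $0$ to $\delta$, or evaluation at $0$ if $\alpha_a=0$. The product measure $\mu$ has total variation at most $(2e/\delta)^{|\alpha|}$. It satisfies $\mu(\mathbf x^\alpha)=1$ and annihilates every monomial not divisible by $\mathbf x^\alpha$. By (4), multiplying $\mu$ by a number of modulus at most one makes $\hat\mu$ $\alpha$-monic. Since $\|\hat\mu\|_\infty\le B\|\mu\|_{TV}$, the upper bound follows.

For the lower bound we use the two-constants theorem. It says that a holomorphic function bounded by $1$ on a disc, and by $e^{-R}$ on a diameter, is bounded by $e^{-bR}$ on the concentric disc of half the radius. The function $\hat\mu/(2\|\mu\|_R)$ is bounded by $1$ on the polydisc and by $e^{-R}$ on $[-\delta,\delta]^m$. Apply the theorem in each variable in turn. For $\alpha$-monic $\hat\mu$, Cauchy's estimate then gives $1\le2(2/\delta)^{|\alpha|}e^{-bR}\|\mu\|_R$. This proves (6).

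*Step 2: approximate subadditivity.* We claim that

$$h(g+g')\le h(g)+h(g')+B\log(2+|g|+|g'|). \tag{7}$$

Let $g=(R,\alpha)$ and $g'=(R',\alpha')$. Take measures $\mu,\mu'$ whose transforms are $\alpha$-monic and $\alpha'$-monic. Since $X$ is convex, we can define a functional

$$\omega(u)=\iint\int_0^1\big((E+1)u\big)\big(t\mathbf x+(1-t)\mathbf x'\big)\,dt\,d\mu(\mathbf x)\,d\mu'(\mathbf x').$$

Its norm on $C^1(X)$ is at most $B\|\mu\|_{TV}\|\mu'\|_{TV}$. By (3), $(E+1)F_1=(1+\mathbf x^\top\mathbf y)^{-2}$. Feynman's identity

$$\frac1{vv'}=\int_0^1\frac{dt}{(tv+(1-t)v')^2}\qquad(v,v'>0)$$

then shows that $\hat\omega=\hat\mu\,\hat\mu'$, which is $(\alpha+\alpha')$-monic.

Apply (5) to $\omega$, with $N$ a sufficiently large multiple of $2+|g|+|g'|$. The resulting $\hat f$ is $(\alpha+\alpha')$-monic, and $\|f\,d\mathbf x\|_{R+R'}\le N^B\|\mu\|_R\|\mu'\|_{R'}$. This proves (7).

*Step 3: a limit.* Split an integer $j\ge1$ repeatedly into nearly equal halves. By (7),

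$$h(jg)\le jh(g)+B\sum_{t\ge0:\,2^t<j}2^t\log\big(2+2^{1-t}j|g|\big)\le j\big(h(g)+B\log(2+|g|)\big).$$

Fix $\rho\ge0$ and $\boldsymbol\xi\in[0,\infty)^m$, write $|\boldsymbol\xi|=\sum_a\xi_a$, and put $g_N=(\rho N,\lfloor N\boldsymbol\xi\rfloor)$. For $N\ge N_0\ge2$, write $g_N=jg_{N_0}+g'$ with $j=\lfloor N/N_0\rfloor$. The remainder $g'$ has nonnegative coordinates, and $|g'|\le mj+(\rho+|\boldsymbol\xi|)N_0$. Together with (6) and (7), this gives

$$\limsup_{N\to\infty}\frac{h(g_N)}N\le\frac{h(g_{N_0})+O(\log N_0)}{N_0}.$$

Letting $N_0\to\infty$ shows that $\bar h(\rho,\boldsymbol\xi)=\lim_Nh(g_N)/N$ exists. By (6) and dominated convergence,

$$\frac1{N^{m+1}}\sum_{|\alpha|\le N}\big(h(\rho N,\alpha)-h(0,\alpha)\big)\longrightarrow\int_{\boldsymbol\xi\ge0,\ |\boldsymbol\xi|\le1}\big(\bar h(\rho,\boldsymbol\xi)-\bar h(0,\boldsymbol\xi)\big)\,d\boldsymbol\xi. \tag{8}$$

The integrand is nonnegative because $h$ increases with $R$. By (6), it is bounded and at least $b\rho-B|\boldsymbol\xi|$. The limit is therefore finite and positive for $\rho>0$.

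*Step 4: comparison with the spectrum.* Fix $\rho>0$ smaller than the exponents $b$ in (2), for $F_1$, and in (5). For $0\le R\le\rho N$, define a Euclidean norm on $\mathcal P_N$ by

$$|f|_R^2=\|f\|_2^2+e^{2R}\|\hat f\|_2^2 .$$

By (1) and (2), $\|\hat f\|_\infty\le N^B(\|\hat f\|_2+e^{-bN}\|f\|_2)$. Hence $\|f\,d\mathbf x\|_R\le N^B|f|_R$. Conversely, (5) replaces any measure $\mu$ by a polynomial $f$ with $|f|_R\le N^B\|\mu\|_R$. Thus, uniformly for $|\alpha|\le N$,

$$h(R,\alpha)=\log\min\{|f|_R:\ f\in\mathcal P_N,\ \hat f\text{ is $\alpha$-monic}\}+O(\log N).$$

By (4), $\mathcal P_N$ has a basis $(f_\alpha)$ such that $\hat f_\alpha=\mathbf y^\alpha$ modulo terms of degree above $N$. The minimum above is the distance from $f_\alpha$ to the span of the later basis elements. By Gram–Schmidt, the product of these distances is the square root of the Gram determinant of the basis.

The norm $|\cdot|_0$ is within a constant factor of $\|\cdot\|_2$. So for $R=\rho N$, the sum in (8) equals

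$$\tfrac12\log\det(I+e^{2R}K_N^*K_N)+O(N^m\log N),$$

where $K_N$ is the restriction of the operator $F_1$ to $\mathcal P_N$.

Let $\sigma_j$ be the singular values of $F_1$. For large $N$, (2) shows that $F_1$ has norm at most $e^{-R}$ on $\mathcal P_N^\perp$. Hence the singular values of $K_N$, padded with zeros, are within $e^{-R}$ of the $\sigma_j$. The last display is therefore $V(R)+O(N^m\log N)$, where

$$V(R)=\sum_j\log^+(e^R\sigma_j)=\int_{-\infty}^R\#(F_1,t)\,dt.$$

By (8) and the monotonicity of $V$, the ratio $V(R)/R^{m+1}$ tends to some $v\in(0,\infty)$. Since $\#(F_1,\cdot)$ is nondecreasing, $\#(F_1,R)$ lies between the difference quotients of $V$ on $[(1-\eta)R,R]$ and on $[R,(1+\eta)R]$. Letting $R\to\infty$ and then $\eta\to0$ gives $\#(F_1,R)/R^m\to(m+1)v$. ∎

**Corollary 4.1.** $\#_\pm(L,R)=(\tfrac12+o(1))(R/\tau)^m$.

*Proof.* By Lemma 2, $\#(L,R)$ obeys the law of Lemma 4. Replacing $R$ by $R+B\log R$ therefore adds only $o(R^m)$ eigenvalues. Lemma 3 now gives $\#_\mp(L,R)\le\#_\pm(L,R)+o(R^m)$. ∎

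### 2.4 From the kernel to the embeddings

**Lemma 5.** *For each fixed $t>0$,*

$$\#_\pm\big(\mathrm{PMI},\,\tau(td)^{1/m}\big)=(t/2+o(1))\,d. \tag{9}$$

*The same holds after a symmetric perturbation of bounded rank. After any perturbation of bounded rank, the singular value of index $td+o(d)$ is $\exp\big(-(\tau+o(1))(td)^{1/m}\big)$.*

*Proof.* Put $R=\tau(td)^{1/m}$, and let $\mathcal S:\mathcal P_N\to\mathbb R^n$ evaluate a polynomial at the points $\mathbf x_i$. Since $n\le d^\gamma$, by (2) we can take $N=O(R)$ such that

$$\|L-L^{(N)}\|\le e^{-2R},\qquad \|\mathrm{PMI}-\mathcal SL^{(N)}\mathcal S^*\|\le e^{-2R}.$$

We have $N^2d^{-3/m}\to0$. So Assumption 2 and (1) give $\max_i|f(\mathbf x_i)|\ge\frac12\|f\|_\infty$ on $\mathcal P_N$ for large $d$. Consequently

$$b\|f\|_2\le\|\mathcal Sf\|\le d^B\|f\|_2.$$

Apply the min–max facts to $\mathcal S$ and to a left inverse of norm at most $1/b$. They place $\#_\pm(\mathrm{PMI},R)$ between $\#_\pm(L,R-B\log d)$ and $\#_\pm(L,R+B\log d)$. Since $\log d=o(R)$, Corollary 4.1 gives (9).

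A perturbation of bounded rank shifts the indices of eigenvalues and singular values by a bounded amount. The remaining claims follow by using (9) on both sides of $t$. ∎

Let $T_{ij}=\mathrm{PMI}_{ij}+\log\frac{p_j}{k\nu_j}$. The matrix $\mathbf T$ differs from $\mathrm{PMI}$ by rank at most one, and $\mathbf{HTH}=\mathbf H\,\mathrm{PMI}\,\mathbf H$.

**Lemma 6.** *For every $\mathbf M$, we have $\mathrm{ex}(\mathbf M)\ge d^{-B}\min(1,\|\mathbf M-\mathbf T\|_F^2)$. If $\|\mathbf M-\mathbf T\|_F\le1$, then $\mathrm{ex}(\mathbf M)\le\|\mathbf M-\mathbf T\|_F^2$.*

*Proof.* The $(i,j)$ summand of $\mathcal L$ is minimized at $T_{ij}$. Its second derivative there is

$$\kappa_{ij}=\big(p_{ij}^{-1}+(kp_i\nu_j)^{-1}\big)^{-1}.$$

Its third derivative is everywhere bounded in modulus by its second. With $u=|M_{ij}-T_{ij}|$, its excess therefore lies between

$$\kappa_{ij}(e^{-u}-1+u)\qquad\text{and}\qquad\kappa_{ij}(e^u-1-u). \tag{10}$$

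Since $p_{ij}\ge bp_ip_j$, Assumption 3 gives $d^{-B}\le\kappa_{ij}\le1$. Summing over $i,j$ proves both claims. ∎

*Proof of Theorem 1.* The loss is coercive and the matrices of rank at most $d$ form a closed set, so minimizers exist. The Frobenius distance from $\mathbf T$ to this set lies between $\sigma_{d+1}(\mathbf T)$ and $\sqrt n\,\sigma_{d+1}(\mathbf T)$. Lemmas 5 and 6 give (a). Part (c) follows from (9), applied to $\mathbf H\,\mathrm{PMI}\,\mathbf H$ with $t$ on either side of $1-\varepsilon$.

For (b), Lemma 6 and part (a) give $\|\mathbf W\mathbf C^\top-\mathbf T\|_F\le\exp(-(\tau-o(1))d^{1/m})$. From now on let $\mathbf W,\mathbf C$ denote the centered matrices. Then

$$\mathbf W\mathbf C^\top=\mathbf H\,\mathrm{PMI}\,\mathbf H+\boldsymbol\Delta,$$

and $\|\boldsymbol\Delta\|$ obeys the same bound. By Lemma 5,

$$\eta:=\|\boldsymbol\Delta\|/|\lambda_r|\le\exp\Big(-\tau\big(1-(1-\varepsilon)^{1/m}-o(1)\big)d^{1/m}\Big).$$

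Let $\boldsymbol\Phi$ have columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_r$. Put $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, $\mathbf Q=\operatorname{diag}(q_1,\dots,q_r)$, and

$$\mathbf Z=\boldsymbol\Phi^\top\mathbf C\mathbf W^\top\boldsymbol\Phi=\boldsymbol\Lambda+\boldsymbol\Phi^\top\boldsymbol\Delta^\top\boldsymbol\Phi .$$

For large $d$ we have $\|\mathbf Z^{-1}\|\le2/|\lambda_r|$. Define the $d\times r$ matrices

$$\mathbf U=\mathbf C^\top\boldsymbol\Phi\,\mathbf Q|\boldsymbol\Lambda|^{-1/2},\qquad \mathbf V=\mathbf W^\top\boldsymbol\Phi\,\mathbf Z^{-1}\mathbf Q|\boldsymbol\Lambda|^{1/2}.$$

Then $\mathbf U^\top\mathbf V=\mathbf I$. Append a basis of $\ker\mathbf V^\top$ to the columns of $\mathbf U$. The resulting matrix $\mathbf A$ is invertible, and the first $r$ columns of $\mathbf A^{-\top}$ form $\mathbf V$. Finally,

$$\mathbf{WU}|\boldsymbol\Lambda|^{-1/2}=\boldsymbol\Phi+\boldsymbol\Delta\boldsymbol\Phi\boldsymbol\Lambda^{-1},$$

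$$\mathbf{CV}|\boldsymbol\Lambda|^{-1/2}=\boldsymbol\Phi\mathbf Q+(\mathbf I-\boldsymbol\Phi\boldsymbol\Phi^\top)\boldsymbol\Delta^\top\boldsymbol\Phi\,\mathbf Z^{-1}\mathbf Q .$$

The two error terms have norms at most $\eta$ and $2\eta$. This proves (b). ∎

**Remark 1.** Assylbekov and Takhanov (2019) associated the reflected coordinates with syntax, and Tezekbayev et al. (2020) found syntactic information in them. Theorem 1 shows that half of the coordinates are reflected even in text with no word order, so their number is not evidence of syntax. The theorem also survives the addition of a simple grammar. Suppose that each word belongs to one of finitely many classes, and that classes are generated independently of topics with fixed positive pair probabilities. The PMI matrix then changes by a symmetric matrix of bounded rank, and the proof is unaffected.

**Remark 2.** Suppose that $\boldsymbol\Theta$ is invertible but indefinite, as it may be for a hidden Markov model. The kernel becomes $\log(1+\mathbf x^\top\boldsymbol\Sigma\mathbf y)$ with $\boldsymbol\Sigma$ a diagonal matrix of signs. Lemmas 2 and 4 hold with the same proofs, up to signs in (4). They suffice for parts (a) and (b), so the reflection persists. Part (c) can fail. For $\boldsymbol\Sigma=-\mathbf I$, the kernel $-\sum_{j\ge1}(\mathbf x^\top\mathbf y)^j/j$ is negative semidefinite, and all $r$ coordinates are reflected. We leave the proportion open for mixed signs.

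## 3. Verification for latent Dirichlet allocation

In latent Dirichlet allocation, the topic proportions of a document have a fixed Dirichlet law. Their second moment matrix is positive definite and has positive entries, so Assumption 1 holds.

Draw the topics $\beta_z$ independently from the symmetric Dirichlet law with a fixed parameter $\zeta>0$ on $n=\lceil d^{A}\rceil$ words. Take $\nu=p$ or $\nu\propto p^{3/4}$. We show that, for a large enough constant $A$, Assumptions 2 and 3 hold with probability tending to one, with $\Omega$ the whole simplex.

Write $\beta_z(i)=g_{zi}/G_z$, where the $g_{zi}$ are independent $\mathrm{Gamma}(\zeta)$ variables and $G_z=\sum_ig_{zi}$. Then $G_z/n\to\zeta$ in probability. Also $\Pr(g_{zi}<n^{-2/\zeta})\le Bn^{-2}$. A union bound gives Assumption 3.

The normalized vectors $\mathbf u_i=(g_{zi})_z/\sum_zg_{zi}$ are independent Dirichlet points. The profile $\boldsymbol\theta_i$ is obtained from $\mathbf u_i$ by multiplying coordinate $z$ by $\pi_z/G_z$ and normalizing. This map is a bijection of the simplex, and its Lipschitz constant is at most $B$ with probability tending to one.

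A ball of radius $t\le1$ centered in the simplex has Dirichlet mass at least $bt^B$, with constants independent of $A$. The probability that some ball of radius $t$ around a point of a minimal $t$-net contains no $\mathbf u_i$ is therefore at most $Bt^{-m}\exp(-bnt^B)$. For $t$ a small multiple of $d^{-3/m}$ and $A$ large, this tends to zero. This gives Assumption 2.

## 4. Weight tying

In this section $\nu=p$, so that $\mathbf T$ is symmetric and $\mathcal L(\mathbf M)=\mathcal L(\mathbf M^\top)$. A *tied* model imposes $\mathbf c_i=\mathbf Q\mathbf w_i$ and stores one vector per word.

**Theorem 2.** *Under Assumptions 1–3, fix $t_+,t_->0$. Let $\mathbf Q$ be diagonal, with $d_\pm=t_\pm d+o(d)$ entries equal to $\pm1$. Then*

$$\min_{\mathbf W}\ \mathrm{ex}(\mathbf{WQW}^\top)=\exp\Big(-(2\tau+o(1))\big(2\min(t_+,t_-)\,d\big)^{1/m}\Big).$$

*Proof.* The matrices $\mathbf{WQW}^\top$ are exactly the symmetric matrices with at most $d_+$ positive and at most $d_-$ negative eigenvalues. Let $\sigma$ be the larger of the moduli of the $(d_++1)$-st positive and the $(d_-+1)$-st negative eigenvalue of $\mathbf T$. The Frobenius distance from $\mathbf T$ to this set is at least $\sigma$, by the min–max principle. It is at most $\sqrt n\,\sigma$, by truncating the spectrum. By Lemma 5,

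$$\sigma=\exp\Big(-(\tau+o(1))\big(2\min(t_+,t_-)\,d\big)^{1/m}\Big).$$

Lemma 6 completes the proof. ∎

Thus, for every $\varepsilon>0$, a half reflection in dimension $(1+\varepsilon)d$ eventually has smaller loss than the untied model in dimension $d$. It uses $(1+\varepsilon)nd$ parameters instead of $2nd$. This justifies the random signs proposed by Assylbekov and Takhanov (2019). If the rarer sign occupies a fraction $t<\frac12$ of $d$ coordinates, the exponent is only that of an untied model of dimension $2td$.

The saving depends on the language. For arbitrary corpora the balanced signature is still the right one, but it may save almost nothing.

**Theorem 3.** *Drop Assumptions 1–3, and let $(p_{ij})$ be symmetric with positive entries.*

*(a) The tied model with $\mathbf Q=\operatorname{diag}(\mathbf I_d,-\mathbf I_d)$ attains excess at most $\mathrm{ex}_d$.*

*(b) For every $d\ge3$ there is such a distribution on $2d-2$ equally frequent words with the following property. If a tied model, with a real square matrix $\mathbf Q$ of any size, attains excess at most $\mathrm{ex}_d$, then $\mathbf Q+\mathbf Q^\top$ has at least $d-1$ positive and at least $d-1$ negative eigenvalues.*

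*Proof.* (a) By convexity, replacing $\mathbf W\mathbf C^\top$ by its symmetric part does not increase the loss. That part equals

$$\tfrac14(\mathbf W+\mathbf C)(\mathbf W+\mathbf C)^\top-\tfrac14(\mathbf W-\mathbf C)(\mathbf W-\mathbf C)^\top .$$

(b) Put $s=d-1$ and $n=2s$. Let $\mathbf J$ be the $s\times s$ matrix of ones, and let $\mathbf K=\mathbf I-\mathbf J/s$. For small $\eta>0$, define

$$(p_{ij})=\frac1{n^2}\begin{pmatrix}(2-\eta)\mathbf J+\mathbf K&\eta\mathbf J\\ \eta\mathbf J&(2-\eta)\mathbf J-\mathbf K\end{pmatrix}.$$

All entries are positive, and $p_i=1/n$. We keep $d$ fixed and let $\eta\to0$.

The diagonal blocks of $\mathbf T$ have the form $a_1\mathbf J+b_1\mathbf K$ and $a_2\mathbf J-b_2\mathbf K$. Here $a_1,a_2$ have finite limits and $b_1,b_2$ have finite positive limits. The off-diagonal blocks equal $\log(\eta/k)\mathbf J$. Consider

$$\mathbf M_0=\mathbf T+\begin{pmatrix}\mathbf 0&-b_2\mathbf K\\ b_1\mathbf K&\mathbf 0\end{pmatrix}.$$

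It is the sum of a block-constant matrix and a matrix whose two block rows both equal $(b_1\mathbf K,\,-b_2\mathbf K)$. So its rank is at most $2+(s-1)=d$. The curvatures $\kappa_{ij}$ are of order $1$ in the diagonal blocks and of order $\eta$ elsewhere. By (10), $\mathrm{ex}_d\le\mathrm{ex}(\mathbf M_0)=O(\eta)$.

Now suppose that $\mathrm{ex}(\mathbf M)\le\mathrm{ex}_d$. By (10), the diagonal blocks of $\mathbf M-\mathbf T$ are $O(\sqrt\eta)$ and its other blocks are $O(1)$. For $\mathbf z=(\mathbf v,\mathbf 0)+t(\mathbf 1,-\mathbf 1)$ with $\mathbf v\perp\mathbf 1$,

$$\mathbf z^\top\mathbf M\mathbf z\ge(b_1-o(1))\|\mathbf v\|^2-O(1)\,|t|\,\|\mathbf v\|+\big(2s^2\log(1/\eta)-O(1)\big)t^2 .$$

For small $\eta$, the form is positive definite on this $s$-dimensional space. In the same way it is negative definite on the vectors $(\mathbf 0,\mathbf v)+t(\mathbf 1,\mathbf 1)$. In a tied model the symmetric part of $\mathbf M$ is $\frac12\mathbf W(\mathbf Q+\mathbf Q^\top)\mathbf W^\top$, and the claim follows. ∎

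Since $2d-2>d$, no global minimizer in dimension $d$ for this corpus has context vectors that are a linear function of its word vectors.

## 5. Conclusion

In topic models with a rich vocabulary, optimal skip-gram context vectors are reflections of word vectors in asymptotically half of the dimensions. The cause is a differential identity for the kernel $\log(1+\mathbf x^\top\mathbf y)$, and neither sampling noise nor syntax is needed. Symmetry of the co-occurrence statistics alone implies neither the proportion nor the reflection. It remains open to find the proportion for general hidden Markov models, and for a number of topics that grows with the dimension.

## References

Arora, S., Li, Y., Liang, Y., Ma, T., & Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. *TACL*, 4.

Assylbekov, Z., & Takhanov, R. (2019). Context vectors are reflections of word vectors in half the dimensions. *JAIR*, 66, 225–242.

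Bandtlow, O. F., & Nivoche, S. (2019). New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918.

Bhatia, R., & Jain, T. (2015). Inertia of the matrix $[(p_i+p_j)^r]$. *J. Spectral Theory*, 5.

Blei, D. M., Ng, A. Y., & Jordan, M. I. (2003). Latent Dirichlet allocation. *JMLR*, 3.

Chen, H., & Maclean, C. (2015). Distribution of logarithmic spectra of the equilibrium energy. *Manuscripta Math.*, 146.

Freyaldenhoven, S. (2026). When can we work in embedding space? What text embeddings preserve. arXiv:2608.31059.

Hofmann, T. (1999). Probabilistic latent semantic indexing. *SIGIR*.

Karkada, D., Simon, J. B., Bahri, Y., & DeWeese, M. R. (2025). Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. arXiv:2502.09863.

Karkada, D., Korchinski, D. J., Nava, A., Wyart, M., & Bahri, Y. (2026). Symmetry in language statistics shapes the geometry of model representations. arXiv:2602.15029.

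Levy, O., & Goldberg, Y. (2014). Neural word embedding as implicit matrix factorization. *NeurIPS*.

Mikolov, T., Sutskever, I., Chen, K., Corrado, G., & Dean, J. (2013). Distributed representations of words and phrases and their compositionality. *NeurIPS*.

Pushnitski, A., & Yafaev, D. (2016). Spectral asymptotics for compact self-adjoint Hankel operators. *J. Spectral Theory*, 6, 921–953.

Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS*, 105.

Tezekbayev, M., Assylbekov, Z., & Takhanov, R. (2020). Semantics- and syntax-related subvectors in the skip-gram embeddings. *AAAI*; arXiv:1912.13413.

Wilhelmsen, D. R. (1974). A Markov inequality in several dimensions. *J. Approx. Theory*, 11.

Witt Nyström, D. (2014). Transforming metrics on a line bundle to the Okounkov body. *Ann. Sci. ENS*, 47.

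Witten, E. (1982). Supersymmetry and Morse theory. *J. Differential Geom.*, 17.

Zakharyuta, V. P. (1975). Transfinite diameter, Chebyshev constants, and capacity for compacta in $\mathbb C^n$. *Math. USSR-Sbornik*, 25.
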